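# Minimax Estimation of Monotone Concave Functions on Irregular Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chak, Madras and Smith (2001) show that a bounded, monotone, concave regression function can be estimated consistently under any design that puts no mass on the axes. We ask what rate can be attached to this result when no bound is placed on derivatives. With $d\ge2$ regressors there is none: under a suitable design the minimax risk tends to zero arbitrarily slowly. Suppose, however, that in logarithmic coordinates the support can be covered by $Mr^{-s}$ cubes of side $r$ for every $r\le1$, where $M\le n$. Under the least favourable such design, the minimax squared error is $(M/n)^{2/(2+\gamma)}$ up to logarithmic factors, and we determine $\gamma$ for all $d$ and $s$. It exceeds the value $s/2$ for twice differentiable functions whenever $s<d$, and it equals $s(1-2^{-d/s})$ when $s$ is an integer dividing $d$. Two price ratios confined to a path of finite length thus give the worst-case rate $n^{-8/11}$ instead of the univariate $n^{-4/5}$. When $\gamma\le2$, as in the bivariate case, the Bernstein sieve estimator of sufficiently high degree attains these rates up to logarithmic factors.

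**Keywords and Phrases:** concave regression, irregular support, metric entropy, minimax rate, sieve estimator.

**JEL Classification:** C13, C14.

## 1 Introduction

Economic theory says a good deal about the shape of a cost function and very little about the prices at which it will be observed. Price series tend to move together, so the data may occupy a thin and irregular part of the price space. Chak, Madras and Smith (2001), hereafter CMS, allow for this. Their Theorem 2 shows that least squares over monotone concave Bernstein polynomials is consistent in $L_2(P)$, and it asks only that the design $P$ give no mass to the axes. They provide no rate of convergence.

A first group of rate results treats designs that fill a convex region. Bronshtein (1976) showed that bounded Lipschitz convex functions on a $d$-dimensional cube have metric entropy of order $\delta^{-d/2}$, as do functions with two bounded derivatives. Guntuboyina and Sen (2013) and Gao and Wellner (2017) removed the Lipschitz condition for Lebesgue measure on cubes and polytopes. The corresponding minimax squared error is $n^{-4/(d+4)}$ [Han and Wellner (2016)], although least squares fails to attain it for $d\ge5$ [Kur, Gao, Guntuboyina and Sen (2024)].

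A second group treats arbitrary designs. Given a Lipschitz bound, the same rate holds for every design up to a logarithm [Balázs, György and Szepesvári (2015)]. Without one, Bellec (2018) finds univariate designs that slow the rate from $n^{-4/5}$ to $n^{-2/3}$.

A third group treats supports of dimension $s<d$. For functions with two bounded derivatives the rate is essentially $n^{-4/(s+4)}$, however rough the support and whatever the value of $d$ [see Nakada and Imaizumi (2020)]. For concave functions, the closest results we know are the entropy bounds that Hundrieser, Staudt and Munk (2024) use in optimal transport. These have exponent $s/2$ on smooth manifolds. On rough sets they have the exponent $s$ of Lipschitz functions. The best available bounds therefore place the worst-case exponent between $s/2$ and $\min\{s,d/2\}$.

This paper finds that exponent. It depends on both $s$ and $d$, so on thin supports concavity is worth strictly less than two derivatives. We also find how the risk depends on the logarithmic extent of the support, and we show that Theorem 2 of CMS admits no rate at all in its stated generality.

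Section 2 sets out the model. Section 3 states the general results, and Section 4 applies them to price paths. Section 5 concludes. The Appendix contains the proofs.

## 2 The Model and The Designs

Fix $d\ge2$. The observations $(X_i,Y_i)$, $i=1,\dots,n$, are *i.i.d.* on $(0,1]^d\times[0,1]$, and

$$Y_i=h(X_i)+\epsilon_i,\qquad E[\epsilon_i\mid X_i]=0 .$$

The law $P$ of $X_i$ is the *design*, and $\|\cdot\|_P$ is the norm of $L_2(P)$. Let $\Psi$ be the set of continuous, non-decreasing, concave functions from $[0,1]^d$ to $[0,1]$. Let $\Psi_0$ consist of those that are strictly concave and $C^3$ on the open cube. We assume $h\in\Psi_0$. For $d=2$ this is the CMS model with the bound on $Y$ normalized to one and with no bound on third derivatives, their case $A=\infty$.

For $m\ge2$, the sieve $S_m$ consists of the polynomials in $\Psi_0$ of degree at most $m$ in each variable. Since $S_m$ is not closed, we let the sieve estimator $\hat h_{n,m}$ be any measurable choice from $S_m$ whose mean squared residual is within $1/n$ of the infimum. The approximation error of the sieve is

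$$b_m(P)=\sup_{h\in\Psi}\ \inf_{q\in S_m}\|q-h\|_P^2 .$$

The minimax risk under $P$ is

$$R_n(P)=\inf_{\tilde h}\ \sup\ E\|\tilde h-h\|_P^2 .$$

The supremum is over all $h\in\Psi_0$ and all conditional laws of $Y\in[0,1]$ with mean $h(X)$. The infimum is over all estimators, including those that use knowledge of $P$.

We measure a support by the logarithms of its points, taken coordinate by coordinate. Let $M\ge1$ and $0<s\le d$. Call $W\subset(0,1]^d$ an *$(M,s)$-set* if, for every $r\in(0,1]$, the set $\log_2W$ can be covered by at most $Mr^{-s}$ axis-parallel cubes of side $r$. Let $\mathcal P(M,s)$ be the class of designs concentrated on such a set.

For subsets of $[\epsilon_0,1]^d$ with $\epsilon_0>0$, taking logarithms affects only the constant $M$, and the condition is the usual box-counting condition of dimension $s$. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $s$ and may change from line to line.

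## 3 Rates of Convergence and Their Limits

We begin by showing that the assumptions of CMS yield no rate.

**Theorem 1:** *Let $d\ge2$, and let $\alpha_n>0$ tend to zero. There is a design $P$ on $(0,1)^d$, whose support is the whole cube, such that $R_n(P)\ge\alpha_n$ for all sufficiently large $n$.*

**Proof:** Given in the Appendix.

**Remark:** Two regressors are needed for this. With one, monotonicity alone gives the rate $n^{-2/3}$ under every design, by the entropy bound in Theorem 2.7.5 of van der Vaart and Wellner (1996).

We next introduce the exponent that governs $(M,s)$-sets. Write $a_+=\max\{a,0\}$, and define

$$F_\nu(t)=s(1-t)+\sum_{j=1}^d\min\{\nu_j,(t-\nu_j)_+\},\qquad
\gamma=\gamma(d,s)=\max_{\nu\in[0,1/2]^d}\ \min_{0\le t\le1}F_\nu(t).\tag{1}$$

The vector $\nu$ describes an ellipsoid, with semi-axes $\varepsilon^{1-\nu_j}$, on which a concave function is within $\varepsilon$ of a plane. Counting such ellipsoids inside cubes of side $\varepsilon^{1-t}$ gives the bound $M\varepsilon^{-F_\nu(t)}$. The next theorem evaluates (1) in the main cases, which include every $s$ when $d=2$.

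**Theorem 2:** *For $0<s<d$ we have $s/2<\gamma<s$. Moreover:*

*(a) If $s\le1$, then $\gamma=s\left[1-\left(\frac{s}{1+s}\right)^d\right]$.*

*(b) If $\lceil d/2\rceil\le s\le d$, then $\gamma=(s+d)/4$.*

*(c) If $s$ is an integer and $d=ks+q$ with integers $k\ge1$ and $0\le q<s$, then $\gamma=s-2^{-k}(s-q/2)$.*

**Proof:** Given in the Appendix.

Let $H(\delta,W)$ be the logarithm of the least number of functions needed to approximate every member of $\Psi$ within $\delta$, uniformly on $W$.

**Theorem 3:** *Let $d\ge2$. Every $(M,s)$-set $W$ satisfies*

$$H(\delta,W)\le CM\delta^{-\gamma}\log^{2d}(e/\delta),\qquad0<\delta\le1 .$$

*For each $\delta\le c$, some $(M,s)$-set satisfies $H(\delta,W)\ge cM\delta^{-\gamma}$.*

**Proof:** Given in the Appendix.

At $s=d$ we recover Bronshtein's exponent $d/2$. The same exponent $\gamma$ determines the minimax risk, which is our main result.

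**Theorem 4:** *Let $d\ge2$, $0<s\le d$, $n\ge2$ and $1\le M\le n$. Then*

$$c\left(\frac Mn\right)^{2/(2+\gamma)}\le\sup_{P\in\mathcal P(M,s)}R_n(P)\le C\left(\frac Mn\right)^{2/(2+\gamma)}\log^{2d}n .$$

*There is also a single design $P\in\mathcal P(2,s)$ with $R_n(P)\ge c\,n^{-2/(2+\gamma)}(\log n)^{-2-4/s}$ for all $n\ge2$.*

**Proof:** Given in the Appendix.

The estimator behind this upper bound uses the support of $P$. When $\gamma\le2$, the CMS estimator does as well, provided only that its degree is high enough. Since $\gamma\le\min\{s,d/2\}$, this covers every case with $d\le4$ or $s\le2$.

**Theorem 5:** *In the setting of Theorem 4, suppose that $\gamma\le2$. For every $P\in\mathcal P(M,s)$, $h\in\Psi_0$ and $m\ge2$,*

$$E\|\hat h_{n,m}-h\|_P^2\le C\left(\frac Mn\right)^{2/(2+\gamma)}\log^{2d}n+2b_m(P).$$

*Also, $b_m(P)\to0$ as $m\to\infty$. For each $\epsilon_0>0$, this convergence is uniform over designs on $[\epsilon_0,1]^d$.*

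**Proof:** Given in the Appendix.

**Remark:** The first term does not involve $m$. This agrees with the observation of CMS that additional parameters did little harm in their simulations.

## 4 Price Paths

CMS generate the prices in their experiments from fitted time trajectories, in order to imitate collinear data. One might hope that estimation along a trajectory is a univariate problem. It is so for a $C^2$ path away from the axes, because $h$ is then Lipschitz and semiconcave in time. For a path that merely has finite length, it is not.

**Theorem 6:** *Let $d\ge2$ and $1\le L\le n/2$. Let $\mathcal P_L$ be the class of designs under which $\log_2X$ lies on some curve of length at most $L$. Then*

$$c\left(\frac Ln\right)^{2/(3-2^{-d})}\le\sup_{P\in\mathcal P_L}R_n(P)\le C\left(\frac Ln\right)^{2/(3-2^{-d})}\log^{2d}n .$$

**Proof:** Given in the Appendix.

The bivariate example is easy to picture. In the strip $[0,1]\times[0,\varepsilon^{1/2}]$, place a grid with horizontal spacing $\varepsilon^{1/2}$ and vertical spacing $\varepsilon^{3/4}$. A zigzag of bounded length visits all of its roughly $\varepsilon^{-3/4}$ points. The concave function $-z_1^2-\varepsilon^{-1/2}z_2^2$ has bounded slopes on the strip. Its values at the grid points can be lowered by $\varepsilon$, independently of one another, and still come from a concave function. On a straight segment only about $\varepsilon^{-1/2}$ values can be varied in this way. Each further coordinate allows one further, finer zigzag.

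**Table 1.** Exponent $a$ in the worst-case squared error $n^{-a}$, logarithms omitted

| $s$ | Two bounded derivatives | Concave, $d=2$ | Concave, $d=3$ | Concave, $d=4$ | Lipschitz |
|---|---|---|---|---|---|
| 1 | 4/5 | 8/11 | 16/23 | 32/47 | 2/3 |
| 2 | 2/3 | 2/3 | 8/13 | 4/7 | 1/2 |
| 3 | 4/7 | | 4/7 | 8/15 | 2/5 |

## 5 Conclusion

Without bounds on derivatives, the consistency theorem of CMS cannot be strengthened to a rate that holds for all designs. Under a covering condition on the support, the worst-case rate is given by (1). It depends on the total number of prices even when the support is one-dimensional. In the bivariate model, the Bernstein sieve estimator of high degree attains this rate up to logarithmic factors.

We have not determined whether those factors are needed, nor how least squares behaves when $\gamma>2$. Our lower bounds use designs with atoms and functions with large curvature. They do not apply when third derivatives obey a fixed bound.

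## Appendix

Let $h\in\Psi$, and let $x$ and $x'$ differ only in coordinate $j$, with $0<x_j<x_j'$. As in Lemma 2 of CMS, concavity gives

$$0\le h(x')-h(x)\le(x_j'-x_j)/x_j .\tag{A.1}$$

**Lemma 1:** *For every design, $b_m(P)\to0$. The convergence is uniform over designs on $[\epsilon_0,1]^d$.*

**Proof:** Let $U$ have a smooth density with compact support in $(0,1)^d$. For $h\in\Psi$ and $0<\theta\le1/2$, put

$$h_\theta(x)=(1-\theta)\,E\,h\big((1-\theta)x+\theta U\big)+\frac\theta d\sum_j(2x_j-x_j^2).$$

Then $h_\theta\in\Psi$, its Hessian is at most $-(2\theta/d)I$, and its $C^3$ norm on the closed cube has a bound that does not depend on $h$. By (A.1), $|h_\theta(x)-h(x)|\le C\theta/\min_jx_j$.

The Bernstein polynomial of $h_\theta$ of degree $m$ is non-decreasing and takes values in $[0,1]$. Each of its derivatives of order at most two, at $x$, is $1+O(1/m)$ times an average of the same derivative of $h_\theta$, taken over points at mean distance $O(m^{-1/2})$ from $x$. These polynomials therefore converge to $h_\theta$ in $C^2$, uniformly in $h$. For all $m$ beyond some $m(\theta)$, they lie in $S_m$ and within $\theta$ of $h_\theta$. For such $m$,

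$$b_m(P)\le\int\min\{1,C\theta/\textstyle\min_jx_j\}^2\,dP .$$

Now let $\theta\to0$. □

The next lemma supplies all the lower bounds. It places copies of a thin grid along an antichain of the coordinatewise order. Antichains are a familiar device in isotonic regression [see Han, Wang, Chatterjee and Samworth (2019)], and Bellec (2018) uses geometrically spaced points in one dimension.

**Lemma 2:** *Let $J,M\ge1$ be integers, let $0<\eta\le1/2$, and put $\Delta=\eta2^{-J}/(16d)$. There are a finite set $Z\subset(0,1)^d$ and non-decreasing affine functions $L_x$, $x\in Z$, with the following properties.*

*(a) $|Z|\ge M\max\{1,2^{\gamma J-d-1}\}$.*

*(b) The set $\log_2Z$ is a union of $M$ translates of a set $V\subset[-1,-1+3\eta]^d$, and it equals $V$ if $M=1$. For $r<3\eta$, at most $2(6\eta/r)^s$ cubes of side $r$ are needed to cover $V$.*

*(c) $L_x(0)-\Delta\ge1/4$ and $L_x(x)\le3/4$. For distinct $x,x'\in Z$, we have $L_{x'}(x)-\Delta\ge L_x(x)$.*

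**Proof:** Let $\nu$ attain the maximum in (1). Put $\varepsilon=2^{-J}$, $N_j=2^{\lfloor J\nu_j\rfloor}$ and $a_j=N_j\varepsilon$. Since $N_j^2\varepsilon\le1$, the grid

$$Z_0=\prod_{j=1}^d\{0,a_j,\dots,(N_j-1)a_j\}$$

lies in $[0,1)^d$. Every half-open dyadic cube of side $2^{-l}$ that meets $Z_0$ contains exactly

$$w_l=\prod_j\min\big\{N_j,\max\{1,2^{-l}/a_j\}\big\}$$

of its points. For $0\le l\le J$, taking $t=1-l/J$ gives

$$2^{ls}w_l\ge2^{JF_\nu(t)-d}\ge2^{\gamma J-d}.$$

Let $K=\lfloor\min_{0\le l\le J}2^{ls}w_l\rfloor$. Then $\max\{1,2^{\gamma J-d-1}\}\le K\le w_0=|Z_0|$.

List $Z_0$ so that the points of each dyadic cube appear consecutively, and let $Z_1$ be the first $K$ points. For $l\le J$, the set $Z_1$ meets $\lceil K/w_l\rceil\le2\cdot2^{ls}$ dyadic cubes of side $2^{-l}$. The same bound holds for $l>J$, because $K\le2^{Js}w_J=2^{Js}$.

Put $\lambda=16d$ and $D_k=\mathrm{diag}(\lambda^{-k},\lambda^{k+1-M},1,\dots,1)$. With $\mathbf 1=(1,\dots,1)$, define

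$$Z=\{D_k(\tfrac12\mathbf 1+\eta z):\ 0\le k<M,\ z\in Z_1\}.$$

This set has $MK$ points, which gives (a). The map $\log_2$ has Lipschitz constant less than $3$ on $[1/2,1]$. Part (b) follows, with $V=\log_2(\frac12\mathbf 1+\eta Z_1)$, on choosing $l$ so that $r/(6\eta)<2^{-l}\le r/(3\eta)$.

For (c), let $g(z)=\varepsilon\sum_j(z_j/a_j)^2$, and let $T_z$ be its tangent plane at $z$. On $Z_0$ we have $0\le g\le d$ and $0\le\partial_jg\le2$. Also,

$$g(z)-T_{z'}(z)\ge\varepsilon\quad\text{for distinct }z,z'\in Z_0 .\tag{A.2}$$

For $x=D_k(\frac12\mathbf 1+\eta z)$, define $L_x$ by

$$L_x(D_ku)=\frac12+\frac1{4d}\sum_ju_j-\frac{\eta}{16d}\,T_z\!\left(\frac{u-\frac12\mathbf 1}{\eta}\right).$$

Its slopes with respect to $u$ lie in $[1/(8d),1/(4d)]$, and $19/32\le L_x(x)\le3/4$. Hence $L_x(0)\ge11/32\ge1/4+\Delta$.

If $x$ and $x'$ have the same index $k$, the last inequality of (c) is (A.2). If $x'$ has index $k'\ne k$, one of the first two coordinates of $D_{k'}^{-1}x$ is at least $\lambda/2=8d$. Then $L_{x'}(x)\ge L_{x'}(0)+1$, and the inequality again holds. □

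For $\omega\in\{0,1\}^Z$, define

$$h_\omega=\min\Big\{\tfrac34,\ \min_{x\in Z}(L_x-\Delta\omega_x)\Big\}.$$

By (c), $h_\omega$ belongs to $\Psi$, takes values in $[1/4,3/4]$, and satisfies

$$h_\omega(x)=L_x(x)-\Delta\omega_x,\qquad x\in Z.\tag{A.3}$$

Put $\eta_0=2^{-1/s}/6$. By (b), $Z$ is an $(M,s)$-set when $\eta=\eta_0$.

**Lemma 3:** *Take $Z$ and $\Delta$ from Lemma 2. If $P\{x\}\ge p/|Z|$ for every $x\in Z$, and $22n\Delta^2\le|Z|$, then $R_n(P)\ge p\Delta^2/8$.*

**Proof:** We use Assouad's method [see Tsybakov (2009)]. Let $Y$ be Bernoulli given $X$. Truncation allows us to consider only estimators with values in $[0,1]$. Their risk is continuous in $h$ for $\|\cdot\|_P$, since the total variation distance between two sample laws is at most $n\|h-h'\|_P$. By Lemma 1, it therefore suffices to bound the average risk over the functions $h_\omega$.

Let $\omega^x$ be $\omega$ with coordinate $x$ reversed, and fix any point $y$ of the cube. The inequality $h_{\omega^x}(y)>h_\omega(y)$ requires the plane indexed by $x$ to be the unique lowest plane at $y$. So it holds for at most one $x$, and the difference is then at most $\Delta$. By symmetry between $\omega$ and $\omega^x$,

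$$\operatorname*{ave}_\omega\ \sum_{x\in Z}\|h_\omega-h_{\omega^x}\|_P^2\le2\Delta^2 .$$

The Kullback–Leibler divergence between Bernoulli laws with means $a,b\in[1/4,3/4]$ is at most $\frac{16}3(a-b)^2$. Let $\tau(\omega,x)$ be the total variation distance between the sample laws under $\omega$ and $\omega^x$. The inequalities of Pinsker and Jensen give

$$\operatorname*{ave}_{\omega,x}\ \tau(\omega,x)\le\left(\frac{16n\Delta^2}{3|Z|}\right)^{1/2}\le\frac12 .$$

By (A.3), the mean squared errors at $x$ under $\omega$ and $\omega^x$ sum to at least $\frac12\Delta^2(1-\tau(\omega,x))$. Average over $\omega$, multiply by $p/|Z|$, and sum over $x$. □

**Proof of Theorem 1:** For $l\ge2$, let $Z^{(l)}$ be the set of Lemma 2 with $s=1$, $J=1$, $\eta=1/2$ and $M=M_l$. Here $\Delta=1/(64d)$. Put $c_l=2^{-l}\Delta^2/8$, and choose $M_l$ larger than every $n$ for which $\alpha_n>c_{l+1}$. Let $P$ give weight $1/2$ to Lebesgue measure and weight $2^{-l}$ to the uniform law on $Z^{(l)}$.

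For all large $n$ there is an $l\ge2$ with $c_{l+1}<\alpha_n\le c_l$. Then $22n\Delta^2\le n\le M_l\le|Z^{(l)}|$, and Lemma 3 gives $R_n(P)\ge c_l\ge\alpha_n$. □

**Proof of Theorem 2:** Formula (1) also makes sense for $d=1$, and we allow that case here. Put $\rho=s/(1+s)$.

*Upper bounds.* Order the coordinates so that $\nu_1\ge\dots\ge\nu_d$, and set $\nu_0=1$. Put

$$\beta=s-\min_tF_\nu(t),\qquad\sigma_i=\beta+\sum_{j>i}\nu_j .$$

Evaluating $F_\nu$ at $\nu_i$ gives

$$\beta\ge s\nu_i-\sum_{j>i}\min\{\nu_j,\nu_i-\nu_j\},\qquad0\le i\le d.\tag{A.4}$$

Hence $\sigma_i\ge s\nu_i$. Thus $\sigma_0\ge s$ and, since $\nu_i=\sigma_{i-1}-\sigma_i$, also $\sigma_i\ge\rho\sigma_{i-1}$. It follows that $\beta=\sigma_d\ge s\rho^d$. So $\gamma\le s(1-\rho^d)<s$ for every $s$.

Next, $F_\nu(1)=\sum_j\nu_j$ and $F_\nu(1/2)\le(s+d)/2-\sum_j\nu_j$. Therefore $\gamma\le(s+d)/4$ for every $s$.

If $s$ is an integer and $i+s\le d$, bound the first $s$ minima in (A.4) by $\nu_i-\nu_j$ and the others by $\nu_j$. This gives $2\sigma_{i+s}\ge\sigma_i$. Since $\sigma_q\ge\sigma_0-q/2$, we obtain $\beta\ge2^{-k}(s-q/2)$.

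*Lower bounds.* The function $F_\nu$ decreases on $[0,\nu_d]$ and is concave on each $[\nu_{i+1},\nu_i]$. Its minimum is therefore attained at one of $\nu_0,\dots,\nu_d$. We use three choices of $\nu$.

- If every $\nu_j$ equals $s/(s+d)$, the minimum is $sd/(s+d)$. This exceeds $s/2$ when $s<d$.
- If $s\le1$ and $\nu_j=\rho^j$, then $F_\nu(\nu_i)=s(1-\rho^i)+\sum_{j>i}\rho^j=s(1-\rho^d)$ for every $i$. This proves (a).
- If $d=2$, $1\le s\le2$ and $\nu=(1/2,s/4)$, then $F_\nu(1)=F_\nu(1/2)=(s+2)/4$. Also $F_\nu(s/4)=s(1-s/4)\ge(s+2)/4$. This proves (b) for $d=2$.

Concatenating vectors in (1) shows that

$$\gamma(d+d',s+s')\ge\gamma(d,s)+\gamma(d',s').$$

For (b), combine $\lfloor d/2\rfloor$ pairs $(2,s')$ with $1\le s'\le2$, together with the pair $(1,1)$ if $d$ is odd. For (c), combine $q$ pairs $(k+1,1)$ and $s-q$ pairs $(k,1)$, and apply (a). □

The next lemma is the main step in the upper bounds. It combines three known devices. The smoothing is the one behind the entropic barrier of Bubeck and Eldan (2019). The ellipsoids are the Dikin ellipsoids of Nesterov and Nemirovskii (1994), and Abdelkader and Mount (2018) use related packings to approximate convex bodies. The change of variables is a rescaling of the map of Minty (1962), in the spirit of Dudley (1974). What we need from them is a count that holds for each shape of ellipsoid at every scale.

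**Lemma 4:** *Let $f$ be convex on $Q=[1/2,1]^d$, with $|f|\le1$ and Lipschitz constant at most $2\sqrt d$. Let $W'\subset Q$ be non-empty, and let $\varepsilon=2^{-J}$ for an integer $J\ge1$. There are finitely many points $u_i\in W'$ and affine functions $T_i$, with coefficients bounded by $C$, such that*

$$|f-\max_iT_i|\le CJ\varepsilon\quad\text{on }W'.$$

*Each $u_i$ has a type $\nu\in([0,1/2]\cap J^{-1}\mathbb Z)^d$. For $0\le t\le1$, any cube of side $r=\varepsilon^{1-t}$ contains at most $Cr^{s}\varepsilon^{-F_\nu(t)}$ points of type $\nu$.*

**Proof:** *Step 1: smoothing.* Let $B$ be the closed ball of radius $2\sqrt d$ about the origin, and let $f^*(p)=\max_{u\in Q}(p\cdot u-f(u))$. For $u\in\mathbb R^d$, define

$$G(u)=\varepsilon\log\int_B\exp\left(\frac{p\cdot u-f^*(p)}{\varepsilon}\right)dp .$$

For $u\in Q$, the function $p\mapsto p\cdot u-f^*(p)$ is $C$-Lipschitz and has maximum $f(u)$ over $B$. The part of $B$ within $\varepsilon$ of a maximizer has volume at least $c\varepsilon^d$. Hence

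$$|G-f|\le CJ\varepsilon\quad\text{on }Q.\tag{A.5}$$

Let $E_u$ denote expectation under the density on $B$ proportional to the integrand, and put $\bar p=p-E_up$. Then

$$\nabla G(u)=E_up\in B,\qquad D^2G(u)=\varepsilon^{-1}E_u[\bar p\,\bar p^{\top}].$$

In particular, $G$ is convex. Put $\Gamma(u)=I+D^2G(u)$ and $\|v\|_u^2=v^\top\Gamma(u)v/\varepsilon$.

*Step 2: comparison of nearby norms.* The density above is log-concave. We use the fact that every affine function $\xi$ of a log-concave random vector satisfies $E\xi^4\le C_0^2(E\xi^2)^2$, with an absolute constant $C_0$ [Borell (1974)]. By Cauchy–Schwarz, the derivative with respect to $u$ in the direction $w$ satisfies

$$\big|\partial_w\|v\|_u^2\big|=\varepsilon^{-3}\big|E_u[(\bar p\cdot w)(\bar p\cdot v)^2]\big|\le C_0\|w\|_u\|v\|_u^2 .$$

Let $\kappa=1/(2C_0)$, and suppose that $0<\|w\|_u\le\kappa$. Taking $v=w$ shows that $\tau\mapsto\|w\|_{u+\tau w}^{-1}$ has Lipschitz constant $C_0/2$. So $\|w\|_{u+\tau w}\le1/C_0$ for $0\le\tau\le1$. On that interval, $\log\|v\|_{u+\tau w}$ then has Lipschitz constant $1/2$. Consequently,

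$$\tfrac12\|v\|_u\le\|v\|_{u'}\le2\|v\|_u\quad\text{for all }v,\ \text{whenever }\|u'-u\|_u\le\kappa.\tag{A.6}$$

*Step 3: choice of planes.* Let $\mathcal E(u)=\{u':\|u'-u\|_u\le\kappa/5\}$. Choose a maximal family of points $u_i\in W'$ whose ellipsoids $\mathcal E(u_i)$ are disjoint. The family is finite, because the eigenvalues of $\Gamma$ lie in $[1,C/\varepsilon]$.

For each $u\in W'$, the ellipsoid $\mathcal E(u)$ meets some $\mathcal E(u_i)$. Two applications of (A.6) give $\|u-u_i\|_{u_i}\le4\kappa/5+\kappa/5=\kappa$. Let $T_i$ be the tangent plane of $G$ at $u_i$. Every $T_i$ lies below $G$, and Taylor's formula with (A.6) gives $G(u)-T_i(u)\le2\kappa^2\varepsilon$. Together with (A.5), this proves the approximation claim.

*Step 4: counting.* Write the eigenvalues of $\Gamma(u_i)$ as $\varepsilon/a_j^2$, so that $c\varepsilon\le a_j\le\varepsilon^{1/2}$. Assign to $u_i$ a type $\nu$ for which $c\le a_j/\varepsilon^{1-\nu_j}\le C$ for every $j$.

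Fix a cube of side $r\le1$, and let $Q'$ be the concentric cube of side $3r$. The map $u\mapsto u+r(u+\nabla G(u))$ is injective, being the gradient of a strictly convex function. Since $\nabla G$ is bounded, it sends $Q'$ into a set of diameter $Cr$. Its Jacobian matrix is $I+r\Gamma$, so

$$\int_{Q'}\det(I+r\Gamma(u))\,du\le Cr^d .\tag{A.7}$$

For $u_i$ in the smaller cube, consider the part of $\mathcal E(u_i)$ within distance $r$ of $u_i$. These sets are disjoint and lie in $Q'$. Each has volume at least $c\prod_j\min\{a_j,r\}$. By (A.6), the integrand in (A.7) is at least $c\prod_j(1+r\varepsilon/a_j^2)$ on it. Separating the cases $a_j\ge r$ and $a_j<r$, we find

$$\frac{r}{\min\{a_j,r\}\,(1+r\varepsilon/a_j^2)}\le C\min\left\{\frac{a_j}{\varepsilon},\max\left\{1,\frac r{a_j}\right\}\right\}\le C\varepsilon^{-\min\{\nu_j,(t-\nu_j)_+\}} .$$

Take the product over $j$. Each point of type $\nu$ contributes at least $c\,r^{d-s}\varepsilon^{F_\nu(t)}$ to (A.7), and the count follows. □

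**Proof of Theorem 3:** Divide $(0,1]^d$ into the boxes $\prod_j(2^{-k_j-1},2^{-k_j}]$, where the $k_j$ are non-negative integers. At most $2^dM$ of them meet $W$. Rescale each of these by $u_j=2^{k_j}x_j$. For $h\in\Psi$, inequality (A.1) shows that $-h$ satisfies the hypotheses of Lemma 4 in the rescaled box. Apply that lemma to the part of $W$ in each box.

Fix a type $\nu$, choose $t$ to minimize $F_\nu$, and let $r=\varepsilon^{1-t}$. Cover $\log_2W$ by at most $Mr^{-s}$ cubes of side $r$. Each cube meets the images of at most $2^d$ boxes. After rescaling, its part in any one box lies in a cube of side $r$. The number of points of type $\nu$ in all the boxes together is therefore at most

$$CM\varepsilon^{-F_\nu(t)}\le CM\varepsilon^{-\gamma}.$$

Summing over types, we use at most $K=\lceil CM\varepsilon^{-\gamma}J^d\rceil$ planes, and we may assume $K\ge M$.

Round their coefficients to multiples of $\varepsilon$. The error on $W$ remains at most $CJ\varepsilon$. The approximation is now specified by at most $K$ pairs, each consisting of a box and a rounded plane. These are drawn from a list of length $U\le CM\varepsilon^{-d-1}$ that does not depend on $h$. Thus

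$$H(CJ\varepsilon,W)\le K\log\frac{e(U+K)}K\le CM2^{\gamma J}J^{d+1}.$$

Given $\delta$, choose $J$ with $CJ2^{-J}\le\delta$ and with $2^J$ at most a constant multiple of $\delta^{-1}\log(e/\delta)$. The upper bound follows, because $\gamma+d+1\le2d$.

For the lower bound, apply Lemma 2 with $\eta=\eta_0$, with $\lfloor M\rfloor$ in place of $M$, and with the largest $J$ for which $\Delta>2\delta$. By (A.3), any two of the functions $h_\omega$ differ by $\Delta$ somewhere on $Z$. Hence $H(\delta,Z)\ge|Z|\log2\ge cM\delta^{-\gamma}$. □

**Proof of Theorem 4:** *Lower bounds.* Apply Lemma 2 with $\eta=\eta_0$ and with $\lfloor M\rfloor$ in place of $M$. Take the least $J\ge1$ for which

$$2^{(2+\gamma)J}\ge22\cdot2^{d+1}\,n/\lfloor M\rfloor .\tag{A.8}$$

Then $22n\Delta^2\le|Z|$ and $\Delta\ge c(M/n)^{1/(2+\gamma)}$. Lemma 3, with $P$ uniform on $Z$, gives the first lower bound.

To obtain a single design, let $Z^{(J)}$ be the set of Lemma 2 with $M=1$ and $\eta=\eta_J=\eta_0(2J^2)^{-1/s}$. Let $P$ give weight $6/(\pi J)^2$ to the uniform law on $Z^{(J)}$. One cube of side $r$ covers all the sets $\log_2Z^{(J)}$ with $3\eta_J\le r$. The others need at most $\sum_Jr^{-s}/(2J^2)\le r^{-s}$ cubes in total. So $P\in\mathcal P(2,s)$. For a given $n$, choose $J$ by (A.8) with $M=1$. Lemma 3 gives $R_n(P)\ge cJ^{-2-4/s}2^{-2J}$, which is the stated bound.

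*Upper bound.* Let $P$ be concentrated on the $(M,s)$-set $W$, and put $\delta=(M/n)^{1/(2+\gamma)}$. Then $n^{-1/2}\le\delta\le1$ and $M\delta^{-\gamma}/n=\delta^2$. Let $\mathcal N_0$ be a minimal $\delta$-net for $\Psi$ on $W$, with its members truncated to $[0,1]$.

For a function $f$ with values in $[0,1]$, put

$$\ell_f=(Y-f(X))^2-(Y-h(X))^2 .$$

Let $\mu(f)$ and $\mu_n(f)$ be the population and sample means of $\ell_f$. Then $\mu(f)=\|f-h\|_P^2$, $|\ell_f|\le1$ and $\operatorname{Var}\ell_f\le4\mu(f)$. Bernstein's inequality, a union bound and Theorem 3 give

$$E\max_{f\in\mathcal N_0}\Big[2(\mu-\mu_n)(f)-\tfrac12\mu(f)\Big]\le C\,\frac{1+\log|\mathcal N_0|}{n}\le C\delta^2\log^{2d}n .\tag{A.9}$$

Let $\tilde h$ minimize the sum of squared residuals over $\mathcal N_0$. Comparison with a member of $\mathcal N_0$ within $\delta$ of $h$ shows that $E\mu_n(\tilde h)\le\delta^2$. Now apply (A.9) to the identity

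$$\mu(f)=\big[2(\mu-\mu_n)(f)-\mu(f)\big]+2\mu_n(f)\tag{A.10}$$

at $f=\tilde h$. □

**Proof of Theorem 5:** We keep the preceding notation and use a standard chaining argument. Let $k=\lceil\log_2n\rceil$ and $\delta_j=2^{-j}\delta$. For $0\le j\le k$, let $\mathcal N_j$ be a minimal $\delta_j$-net, truncated to $[0,1]$. By Theorem 3,

$$\log|\mathcal N_j|\le CM\delta_j^{-\gamma}\log^{2d}n .$$

For $f\in\Psi$, choose $f_j\in\mathcal N_j$ within $\delta_j$ of $f$ on $W$. Almost surely, $|\ell_{f_j}-\ell_{f_{j-1}}|\le6\delta_j$. Hoeffding's inequality and a union bound over pairs give

$$E\sup_{f\in\Psi}\big[(\mu-\mu_n)(f_j)-(\mu-\mu_n)(f_{j-1})\big]\le C\delta^2\,2^{-j(1-\gamma/2)}\log^dn .$$

Since $\gamma\le2$, these bounds sum over $j$ to at most $C\delta^2\log^{d+1}n$. In addition, $|\ell_f-\ell_{f_k}|\le2/n\le2\delta^2$ and $\mu(f)\ge\frac12\mu(f_0)-\delta^2$. Combining these facts with (A.9), we get

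$$E\sup_{f\in\Psi}\big[2(\mu-\mu_n)(f)-\mu(f)\big]\le C\delta^2\log^{2d}n .$$

The definition of the sieve estimator gives $E\mu_n(\hat h_{n,m})\le b_m(P)+1/n$. The risk bound now follows from (A.10). The remaining assertions are Lemma 1. □

**Proof of Theorem 6:** By Theorem 2, $\gamma(d,1)=1-2^{-d}$. A curve of length $L$ can be covered by $\lceil L/r\rceil\le2L/r$ cubes of side $r\le1$. So $\mathcal P_L\subset\mathcal P(2L,1)$, and Theorem 4 gives the upper bound.

For the lower bound, carry out Lemma 2 with $s=1$, $\eta=1/(6d)$ and the maximizer $\nu_j=2^{-j}$. Visit the points of $Z_0$ in lexicographic order. Coordinate $j$ travels a distance of at most

$$2N_1\cdots N_j\,a_j\le2\cdot2^{J(1-2^{-j})}\,2^{J2^{-j}}\,2^{-J}=2 .$$

Hence $V$ lies on a curve of length at most $3\eta\cdot2d=1$. Consecutive translates of $V$ differ by a vector of length $\sqrt2\log_2(16d)$. So $\log_2Z$ lies on a curve of length at most $1+C_1(M-1)$, where $C_1\ge1$ depends only on $d$.

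Take $M=1+\lfloor(L-1)/C_1\rfloor$, so that $L/C_1\le M\le L$, and choose $J$ by (A.8). The uniform law on $Z$ belongs to $\mathcal P_L$, and Lemma 3 gives the result. □
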